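\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sO}{\tilde{O}}
\newcommand{\lm}{\operatorname{lm}}
\newcommand{\nf}{\operatorname{nf}}
\newcommand{\Syz}{\operatorname{Syz}}
\newcommand{\Select}{\textsc{Select}}
\newcommand{\boxed@}[1]{}
\newcommand{\inbox}[1]{\par\medskip\noindent
  \fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}

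\title{Computing syzygies in finite dimension\\
with the exponent of rectangular matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f_1,\dots,f_m$ be elements of a $\K[X_1,\dots,X_r]$-module of dimension
$D$ over a field $\K$, given by its multiplication matrices. Neiger and Schost
compute the reduced Gr\"obner basis of the syzygies of these elements at the
cost of $r+m/D$ products of $D\times D$ matrices, up to a logarithmic factor.
We give a deterministic algorithm, for any field and any monomial order, whose
exponent is that of a single product of an $(m+rD)\times D$ matrix by a
$D\times D$ matrix. When $r$ grows as a positive power of $D$, the gain is
polynomial unless the matrix multiplication exponent is $2$; for bounded $r$
and $m=O(D)$ there is no gain. For $r\le D$ and $m\le rD$, the algorithm uses
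$O(r^{0.879}D^{2.372})$ field operations, and $O(r^{7/8}D^{9/4+\epsilon})$ in
characteristic zero. Over infinite fields, with $r$ a positive power of $D$, we
prove that our exponent is optimal if $m\ge\min(r,D)$, and also for $m=1$ if
$r=D^{1/j}$ for an integer $j$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\K$ be a field and let $\K[X]=\K[X_1,\dots,X_r]$. Once a basis is chosen,
a $\K[X]$-module of dimension $D$ over $\K$ becomes the space $\K^D$ of row
vectors, on which $X_k$ acts as right multiplication by a matrix $M_k$. These
\emph{multiplication matrices} $M=(M_1,\dots,M_r)$ commute pairwise. Given a
matrix $F\in\K^{m\times D}$ with rows $f_1,\dots,f_m$, the \emph{image} of
$p=(p_1,\dots,p_m)\in\K[X]^m$ is the vector
\[
  p\cdot F=f_1\,p_1(M)+\cdots+f_m\,p_m(M)\in\K^D .
\]
The elements with image zero form the \emph{syzygy module} $\Syz_M(F)$. We study
the following problem, in the form given to it by Neiger and Schost \cite{NS}.

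\inbox{\begin{problem}[Gr\"obner basis of syzygies]\label{pbm}\

\emph{Input:} a monomial order $\prec$ on $\K[X]^m$, pairwise commuting
matrices $M_1,\dots,M_r\in\K^{D\times D}$, and $F\in\K^{m\times D}$.

\emph{Output:} the reduced $\prec$-Gr\"obner basis of $\Syz_M(F)$.
\end{problem}}

\begin{example}
If the module is $\K[X]/\mathcal I$ for a zero-dimensional ideal $\mathcal I$,
with $m=1$ and $f_1=1$, then the syzygy module is $\mathcal I$. This covers the
conversion of a border basis into a Gr\"obner basis for any order, and the
second phase of the FGLM algorithm \cite{FGLM}. With diagonal matrices, it
covers the vanishing ideal of $D$ points of $\K^r$ \cite{MB}.
\end{example}

\paragraph{Main result.}
Let $\omega(\alpha,\beta,\gamma)$ be the exponent over $\K$ of the product of an
$n^\alpha\times n^\beta$ matrix by an $n^\beta\times n^\gamma$ matrix, that is,
the infimum of the feasible exponents. We write
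$\omega(\kappa)=\omega(\kappa,1,1)$ and $\omega=\omega(1)$. Costs count
arithmetic operations and zero tests in $\K$. Algorithms have access to
$\min(|\K|,D+1)$ distinct elements of $\K$, and, as in \cite{NS}, the handling
of monomials is not counted.

By \cite[Thm.\,1.7]{NS}, Problem~\ref{pbm} can be solved in
$O(mD^{\theta-1}+rD^\theta\log D)$ operations for any feasible exponent $\theta$
of square matrix multiplication. If $m+rD=D^\kappa$, the exponent of this bound
is $\omega+\kappa-1$. We lower it to $\omega(\kappa)$.

\begin{theorem}\label{thm:main}
For every field $\K$ and every $\epsilon>0$, there is a deterministic algorithm
which solves Problem~\ref{pbm}, for any monomial order and any $m,r\ge1$ and
$D\ge2$, using
\[
  O\bigl(D^{(1+\epsilon)\,\omega(\kappa)}\bigr)
  \quad\text{operations in $\K$, where }\ \kappa=\log_D(m+rD).
\]
\end{theorem}

The new exponent is strictly smaller for every $\kappa>1$, unless $\omega=2$.
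Indeed, the function $\kappa\mapsto\omega(\kappa)-\kappa$ is convex and
nonincreasing, and it tends to $1$ \cite{LR}. If it takes the same value at $1$
and at some $\kappa>1$, then it is constant on $[1,\infty)$, whence $\omega=2$.

For $r\le D$ and $m\le rD$, convexity gives
$D^{\omega(\kappa)}\le 2(D/r)^{\omega}r^{\omega(2)}$, so the bound is sublinear
in $r$. Over any field, $\omega\le2.371177$ and $\omega(2)\le3.250035$
\cite[Table\,1]{ADV}. In characteristic zero, $\omega\le9/4$ \cite{OAI}, and
more generally $\omega(\kappa)\le\kappa+1+1/(4\kappa)$ for $\kappa\ge1$
\cite[Cor.\,1.2]{Uzn}; see also \cite{ABZ}. These values give the following
costs.
\[
\begin{array}{l|l|l}
 & \text{Neiger and Schost} & \text{Theorem~\ref{thm:main}}\\ \hline
 \text{any field, } r\le D,\ m\le rD & O(r\,D^{2.372}) & O(r^{0.879}D^{2.372})\\
 \text{characteristic 0, } r\le D,\ m\le rD & O(r\,D^{9/4+\epsilon})
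   & O(r^{7/8}D^{9/4+\epsilon})\\
 \text{characteristic 0, fixed } \kappa & O(D^{\kappa+1+1/4+\epsilon})
   & O(D^{\kappa+1+1/(4\kappa)+\epsilon})
\end{array}
\]
In the last line, $D^{\kappa+1}$ is the size of the input. Our second result
shows that, in a wide range of parameters, the exponent $\omega(\kappa)$ cannot
be lowered.

\begin{theorem}\label{thm:lower}
Fix real numbers $\eta\ge0$ and $\rho>0$ such that $\eta\ge\min(\rho,1)$ or
$1/\rho$ is an integer. Let $m=\lceil D^\eta\rceil$, $r=\lceil D^\rho\rceil$ and
$\kappa=\max(\eta,1+\rho)$. For any field, any monomial order and all large
$D$, the product of an $N\times n$ matrix by an $n\times n$ matrix, for some
$N=\Omega(D^\kappa)$ and $n=\Omega(D)$, reduces without arithmetic operations
to one instance of Problem~\ref{pbm} with parameters $(m,r,D)$. If $\K$ is
infinite, the exponent of Problem~\ref{pbm} for these parameters, in the model
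of algebraic computation trees, is therefore exactly $\omega(\kappa)$.
\end{theorem}

We do not claim optimality outside this range. For bounded $r$ and $m=O(D)$,
both algorithms have exponent $\omega$, and we do not improve the logarithmic
factor in \cite{NS}. Our gain relies on fast rectangular multiplication and is
of an asymptotic nature.

\paragraph{Overview of the algorithm.}
The algorithm of \cite{NS} introduces the variables one at a time and squares
each $M_k$ repeatedly. Rectangular multiplication does not speed up these
squarings as they stand: by the asymptotic sum inequality \cite{Sch}, $r$
unrelated products of size $D$ have bilinear complexity at least $rD^\omega$.
We have to use commutativity to share work between the variables.

We first reorganize the search for the monomial basis into $O(\log D)$ rounds,
each of which treats all the variables. The hard part of a round is a
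\emph{Krylov evaluation}: computing sequences $v,vM_k,vM_k^2,\dots$, of total
length $O(D\log D)$, in which $k$ varies from one sequence to the next.

For this we never square the matrices $M_k$ themselves. We put them in a common
block triangular form in which each diagonal block is a cyclic module, and we
square the diagonal blocks only. On a cyclic module with generator $f$, a matrix
$A\in\K[M]$ is determined by the vector $fA$: any procedure that builds a basis
$B$ from $f$, using matrices in $\K[M]$, builds $BA$ from $fA$. Running one
procedure on $r$ vectors at once turns $r$ squarings into products with a common
factor.

The procedure must have few steps, each of a suitable shape. We show that after
$O(\log D)$ multiplications by all the variables, a polylogarithmic number of
linear combinations of the $M_k$ generate the rest of the module. We also show
how to find these combinations deterministically within our cost bound.

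\paragraph{Previous work.}
The algorithms of \cite{MB,FGLM,MMM} solve particular cases of
Problem~\ref{pbm} with $O(rD^3)$ operations of linear algebra. For $r=1$,
Jeannerod, Neiger, Schost and Villard \cite{JNSV} introduced fast matrix
multiplication through Keller-Gehrig's doubling technique \cite{KG}, and
\cite{NS} extends their work to several variables. Since then, Neiger, Pernet
and Villard \cite{NPV} have reduced the logarithmic factor to $\log\log D$ for
maximal Krylov bases of a single matrix. Faster algorithms are also known for
structured inputs: see \cite{NN} for bivariate Pad\'e approximation, \cite{BNS}
for change of order under shape and stability assumptions, and \cite{BNP} for
bivariate change of order. We know of no earlier bound for the general problem
with an exponent below $\omega+\kappa-1$ when $r$ grows as a power of $D$.

Several of our tools adapt known ideas. Reading the monomial basis from row rank
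profiles, and computing all normal forms with one product, come from \cite{NS}.
The triangular form extends Keller-Gehrig's polycyclic form \cite{KG} to
commuting matrices. Replaying the construction of a basis on another vector is
the standard basis technique of the Meat-Axe \cite{Par}.
Lemma~\ref{lem:forms} is an algorithmic counterpart, with weaker bounds, of the
theorems of Eakin and Sathaye \cite{ES} and Green \cite{Gre} on generic linear
forms. Algorithm~\ref{alg:rank} is a divide-and-conquer relative of the greedy
approximations of the maximum rank in a space of matrices, for which see
\cite{BJP}. Lemma~\ref{lem:elim} is the usual recursive elimination
\cite{BH,Sto}, analyzed with rectangular products.

\paragraph{Outline.}
Section~\ref{sec:prelim} sets up notation and a cost measure.
Section~\ref{sec:syz} deduces Theorem~\ref{thm:main} from a bound for Krylov
evaluation, which is proved in Section~\ref{sec:krylov}.
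Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Notations and definitions}
\label{sec:prelim}

The notation $\sO$ hides factors polynomial in $\log(2mrD)$. For a matrix $A$,
we write $A_{I,J}$ for the submatrix with rows in $I$ and columns in $J$, with
$*$ standing for all indices. The \emph{row rank profile} of $A$ is the set of
indices of the rows that are not linear combinations of earlier rows.

\paragraph{Monomial bases.}
Let $c_1,\dots,c_m$ be the coordinate vectors of $\K[X]^m$. A monomial $X^ec_i$
is \emph{standard} if its image is not a linear combination of images of
$\prec$-smaller monomials. The set $\E$ of standard monomials is the
\emph{monomial basis}. It is closed under division, and its images form a basis
of the submodule generated by the rows of $F$. The image of any monomial $\mu$
is thus the image of a unique linear combination $\nf(\mu)$ of standard
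monomials, none of which exceeds $\mu$. The reduced Gr\"obner basis consists of
the elements $\mu-\nf(\mu)$, where $\mu$ runs over the nonstandard monomials
that are minimal for divisibility. Each such $\mu$ is a coordinate vector or
lies in $X_k\E$ for some $k$. See \cite[Sec.\,2]{NS} for these facts.

Let $S$ be a set of at most $n$ monomials, closed under division. Counting
divisors shows that every $X^ec_i\in S$ satisfies
\begin{equation}\label{eq:div}
  \prod_{k=1}^r(e_k+1)\le n .
\end{equation}
In particular, $X^e$ involves at most $\log_2n$ variables.

\paragraph{Cost measure.}
For real numbers $a,b,c\ge1$, set
$\R(a,b,c)=2^{\omega(\log_2a,\log_2b,\log_2c)}$. The function
$\omega(\cdot,\cdot,\cdot)$ is symmetric, nondecreasing, homogeneous and
subadditive \cite{LR}. Hence
$\R(n^\alpha,n^\beta,n^\gamma)=n^{\omega(\alpha,\beta,\gamma)}$, the function
$\R$ is symmetric and nondecreasing, and for $\lambda\ge0$ we have
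\begin{gather}
  \max(ab,bc,ca)\le\R(a,b,c)\le abc,\label{eq:R1}\\
  \R(aa',bb',cc')\le\R(a,b,c)\,\R(a',b',c'),\qquad
  \R(a^\lambda,b^\lambda,c^\lambda)=\R(a,b,c)^\lambda.\label{eq:R2}
\end{gather}
For integers, $\R(a,b,c)$ is the asymptotic rank of the matrix multiplication
tensor $\langle a,b,c\rangle$. The asymptotic sum inequality states that a
direct sum of $t$ copies of this tensor has asymptotic rank at least
$t\,\R(a,b,c)$; see \cite{Sch} and \cite[Thm.\,3.2]{ADV}. This direct sum is the
restriction of $\langle ta,tb,c\rangle$ to a block diagonal first factor, so
\begin{equation}\label{eq:R3}
  t\,\R(a,b,c)\le\R(ta,tb,c).
\end{equation}
This extends to all real $t,a,b,c\ge1$: apply it to the integer parts of the
$j$th powers, take $j$th roots, and let $j\to\infty$.

Our algorithms are made of three kinds of operations, to which we assign
\emph{weights}:
\begin{itemize}
\item a product of an $a\times b$ matrix by a $b\times c$ matrix has weight
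  $\R(a,b,c)$;
\item the inverse or the characteristic polynomial of an $n\times n$ matrix has
  weight $n^\omega$;
\item a field operation has weight $1$.
\end{itemize}
The weight of a computation is the sum of the weights of its operations.

\begin{lemma}\label{lem:weight}
For any fixed $\epsilon>0$, a computation of weight $w$ can be carried out with
$O(w^{1+\epsilon})$ field operations.
\end{lemma}
\begin{proof}
Since $\sum w_i^{1+\epsilon}\le(\sum w_i)^{1+\epsilon}$, it is enough to treat
one operation. For inverses and characteristic polynomials, see \cite{BH,KG}.
For a product, let $n=\max(a,b,c)\le\R(a,b,c)$, and assume $n\ge2$. Fix an
integer $j\ge4/\epsilon$ and round $\log_na$, $\log_nb$, $\log_nc$ up to
multiples of $1/j$. Only finitely many triples $(\alpha,\beta,\gamma)$ arise.
For each of them we fix an algorithm of cost
$O(n^{\omega(\alpha,\beta,\gamma)+1/j})$, which is $O(\R(a,b,c)\,n^{4/j})$ by
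\eqref{eq:R1} and \eqref{eq:R2}.
\end{proof}

Our unit of weight is
\[
  \C(n)=\R(rn,n,n).
\]
It bounds the weight of multiplying $r$ matrices of size at most $n\times n$ by
one common such matrix, on the left or on the right.

\begin{lemma}\label{lem:ineq}
The following inequalities hold.
\begin{enumerate}[label=(\alph*)]
\item For $1\le n\le D$, we have
  $\max(rn^2,n^\omega)\le\C(n)\le\R(rn,n,D)\le(n/D)\,\C(D)$.
\item For $a,b,n\ge1$, we have $\R(an,n,bn)\le\R(abn,n,n)$.
\item Let $1\le t\le a$, and let $\delta_1,\delta_2,\dots$ be at most $t$
  positive integers with sum at most $\delta$. Then
  $\sum_i\R(a/t,\delta_i,c)\le2\,\R(a,\delta,c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) follows from \eqref{eq:R1}, monotonicity, and \eqref{eq:R3} with
$t=D/n$. For (b), choose $\lambda\in[0,1]$ with $a=(ab)^\lambda$. Then
\eqref{eq:R2} gives
$\R(an,n,bn)\le\R(abn,n,n)^\lambda\,\R(n,n,abn)^{1-\lambda}$.

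For (c), if $t\ge\delta$, then the sum is at most
$(a/t)\delta c\le ac\le\R(a,\delta,c)$. Otherwise, the $i$th term is at most
$(1+t\delta_i/\delta)\,\R(a/t,\delta/t,c)$. The sum is then at most
$2t\,\R(a/t,\delta/t,c)$, and \eqref{eq:R3} concludes.
\end{proof}

\paragraph{Elimination.}
Row rank profiles can be computed within the weight of one rectangular product,
up to a logarithmic factor.

\begin{lemma}\label{lem:elim}
Given $A\in\K^{a\times c}$ of rank $\delta$, one can compute its row rank
profile $I$, and a set $J$ such that $A_{I,J}$ is invertible, with weight
$O(\R(a,\max(\delta,1),c)\log(2a))$.
\end{lemma}
\begin{proof}
Add zero rows so that $a$ is a power of $2$. We compute $I$, $J$ and a basis $H$
of the row space such that $H_{*,J}$ is the identity; then $A_{I,J}$ is
invertible. The case $a=1$ is clear.

Otherwise, split $A$ into its top half $A'$ and its bottom half $A''$. A
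recursive call on $A'$ gives $(I',J',H')$. The map $v\mapsto v-v_{J'}H'$ is a
projection whose kernel is the row space of $A'$, and its values vanish on $J'$.
A recursive call on $A''-A''_{*,J'}H'$ gives $(I'',J'',H'')$. We return
$I=I'\cup(I''+a/2)$, $J=J'\cup J''$, and the rows of $H'-H'_{*,J''}H''$ and
$H''$.

At a level of the recursion with $t$ calls, the ranks $\delta_i$ of their inputs
sum to $\delta$. Each call performs $O(ac/t)$ field operations and, if
$\delta_i>0$, two products of weight at most $\R(a/t,\delta_i,c)$. Apply
Lemma~\ref{lem:ineq}(c) to each level.
\end{proof}

In particular, the following tasks have weight $\sO(\C(n))$: extracting a basis
from $O(rn)$ vectors of $\K^n$, completing it to a basis of $\K^n$, and
expressing $O(rn)$ vectors in that basis. We use this without further comment.

\paragraph{Size of the field.}
From now on we assume $|\K|>D$. If $|\K|\le D$, we work in the smallest
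extension with more than $D$ elements, which does not change the reduced
Gr\"obner basis. This extension has at most $D^2$ elements, so a defining
polynomial is found by exhaustive search in $\sO(D^2)$ operations. Bilinear
algorithms for matrix multiplication over $\K$ remain valid over it, and each
of its operations costs $O(\log^2D)$ operations in $\K$.

\section{Computing bases of syzygies via Krylov evaluation}
\label{sec:syz}

In this section we prove Theorem~\ref{thm:main}, using the following result from
Section~\ref{sec:krylov}.

\begin{proposition}\label{prop:krylov}
Let $M_1,\dots,M_r\in\K^{D\times D}$ commute pairwise. Consider triples
$(v_j,k_j,d_j)$ with $v_j\in\K^D$, $1\le k_j\le r$ and $1\le d_j\le2D$, and let
$\sigma=\sum_jd_j$. All the vectors $v_jM_{k_j}^e$ with $0\le e<d_j$ can be
computed with weight $\sO((1+\sigma/D)\,\C(D))$.
\end{proposition}

\subsection{Computing the monomial basis}

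Let $T$ be a finite set of monomials whose images are known. Sort these images
in increasing order of the monomials, and let $T'\subseteq T$ correspond to the
row rank profile of the resulting matrix. We define $\Select(T)$ as the set of
monomials all of whose divisors, including the monomial itself, lie in $T'$.

The set $\Select(T)$ is closed under division. Its images are linearly
independent, so it has at most $D$ elements. Moreover, every standard monomial
of $T$ lies in $T'$. Hence
\begin{equation}\label{eq:select}
  \text{if $\E'\subseteq\E\cap T$ is closed under division, then }
  \E'\subseteq\Select(T).
\end{equation}

\inbox{\begin{algorithm}[\textsc{MonomialBasis}]\label{alg:monbas}\

\emph{Input:} $\prec$, $M$ and $F$ as in Problem~\ref{pbm}.

\emph{Output:} the monomial basis $\E$ and the images of its elements.
\begin{enumerate}
\item $S\leftarrow\Select(\{c_1,\dots,c_m\})$.
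\item Repeat $\lfloor2\log_2D\rfloor$ times:
  \begin{enumerate}[label=\alph*.]
  \item For each pair $(\nu,k)$ such that $\nu\in S$ and $X_k\nmid\nu$, let
    $d(\nu,k)$ be the number of $e\ge0$ such that $X_k^e\nu\in S$.
  \item $T\leftarrow\{X_k^e\nu\mid(\nu,k)\text{ as above},\ 0\le e<2d(\nu,k)\}$.
  \item Multiply the matrix of images of $S$ by $[M_1\ \cdots\ M_r]$; this gives
    the images needed for the pairs with $d(\nu,k)=1$.
  \item Apply Proposition~\ref{prop:krylov} to the triples
    $(\nu\cdot F,\,k,\,2d(\nu,k))$ with $d(\nu,k)\ge2$.
  \item $S\leftarrow\Select(T)$.
  \end{enumerate}
\item Return $S$ and its images.
\end{enumerate}
\end{algorithm}}

\begin{proposition}\label{prop:monbas}
Algorithm~\ref{alg:monbas} is correct and has weight $\sO(\R(m+rD,D,D))$.
\end{proposition}
\begin{proof}
For $\mu=X^ec_i$, let $\ell(\mu)=\sum_k\lceil\log_2(e_k+1)\rceil$ be the total
number of binary digits of its exponents. The set
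$\E_j=\{\mu\in\E\mid\ell(\mu)\le j\}$ is closed under division. We show that
$\E_j\subseteq S$ after $j$ rounds. For $j=0$, this is \eqref{eq:select}.

Assume $\E_j\subseteq S$, and let $\mu\in\E_{j+1}$. If $\ell(\mu)=0$, then
$\mu\in S\subseteq T$. Otherwise, write $\mu=X_k^e\nu$ with $e\ge1$ and
$X_k\nmid\nu$. The monomial $X_k^{\lfloor e/2\rfloor}\nu$ lies in $\E_j$, hence
in $S$. As $S$ is closed under division, $d(\nu,k)>\lfloor e/2\rfloor$, so that
$e<2d(\nu,k)$ and $\mu\in T$. Thus $\E_{j+1}\subseteq T$, and \eqref{eq:select}
completes the induction.

Since $\lceil x\rceil\le2x$ for $x\ge1$, inequality \eqref{eq:div} gives
$\ell(\mu)\le2\log_2D$ for all $\mu\in\E$. The final set $S$ therefore contains
$\E$. Its images are independent and those of $\E$ span all images, so $S=\E$.

We turn to the weight. For fixed $k$, the numbers $d(\nu,k)$ sum to $|S|\le D$.
Hence $|T|\le2rD$, and Lemma~\ref{lem:elim} bounds each call to $\Select$ as
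required. Step 2c has weight at most $\C(D)$. The sum of $d(\nu,k)-1$ over all
pairs counts the pairs $(\mu,k)$ with $\mu\in S$ and $X_k\mid\mu$, so it is at
most $D\log_2D$ by \eqref{eq:div}. As $2d\le4(d-1)$ for $d\ge2$, we have
$\sigma\le4D\log_2D$ in Step 2d, whose weight is thus $\sO(\C(D))$.
\end{proof}

\subsection{Computing the basis of syzygies}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:monbas} gives $\E$ and the matrix $B$ of its images. We
finish as in \cite[Sec.\,3.3]{NS}. There are at most $m+rD$ minimal nonstandard
monomials, and they are deduced from $\E$ without field operations. The matrix
$P$ of their images consists of rows of $F,BM_1,\dots,BM_r$. Lemma~\ref{lem:elim}
gives $J$ such that $B_{*,J}$ is invertible, and the rows of
$P_{*,J}(B_{*,J})^{-1}$ are the coefficients of the normal forms.

The total weight is $\sO(\R(m+rD,D,D))=\sO(D^{\omega(\kappa)})$. Since
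$D^{\omega(\kappa)}\ge(m+rD)D$, the logarithmic factors are absorbed by any
positive power of $D^{\omega(\kappa)}$. Lemma~\ref{lem:weight} concludes.
\end{proof}

\section{Krylov evaluation with commuting matrices}
\label{sec:krylov}

We now prove Proposition~\ref{prop:krylov}. Sections~\ref{sec:rank} to
\ref{sec:powers} will be applied to subquotients of $\K^D$. In them,
$M_1,\dots,M_r$ denote pairwise commuting matrices of some size $n\le D$, and
$\A$ is the algebra that they generate. We set $h=\lceil\log_2r\rceil$ and
$s=\lfloor\log_2n\rfloor+1$.

\subsection{A linear combination of large rank}
\label{sec:rank}

Our first tool does not use commutativity. Given matrices $N_1,\dots,N_r$, it
finds a linear combination whose rank accounts, up to a factor $h+1$, for the
action of all of them. Adding zero matrices, we may assume here that $r=2^h$.

\inbox{\begin{algorithm}[\textsc{LargeRank}]\label{alg:rank}\

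\emph{Input:} $N_1,\dots,N_r\in\K^{p\times q}$, with $p,q\le n$ and $r=2^h$.

\emph{Output:} scalars $\lambda_1,\dots,\lambda_r$ as in
Proposition~\ref{prop:rank}.
\begin{enumerate}
\item If $r=1$, return $\lambda_1=1$.
\item $(\lambda_k)_{k\le r/2}\leftarrow\textsc{LargeRank}((N_k)_{k\le r/2})$;
  \ $L_1\leftarrow\sum_{k\le r/2}\lambda_kN_k$.
\item Find the rank $\delta_1$ of $L_1$ and an invertible submatrix
  $(L_1)_{I,J}$ of size $\delta_1$. Let $G\in\K^{q\times p}$ be zero except for
  $G_{J,I}=((L_1)_{I,J})^{-1}$. Let $P=I_p-L_1G$ and $Q=I_q-GL_1$.
\item $(\lambda_k)_{k>r/2}\leftarrow\textsc{LargeRank}((PN_kQ)_{k>r/2})$;
  \ $L_2\leftarrow\sum_{k>r/2}\lambda_kN_k$.
\item Find the rank $\delta_2$ of $PL_2Q$ and an invertible submatrix
  $(PL_2Q)_{I',J'}$ of size $\delta_2$. Let
  \[
    Y=\begin{bmatrix}(I_p)_{I,*}\\ P_{I',*}\end{bmatrix},\qquad
    Z=\begin{bmatrix}(I_q)_{*,J}&Q_{*,J'}\end{bmatrix}.
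  \]
\item Find $\tau\in\K$ such that $Y(\tau L_1+L_2)Z$ is invertible.
\item Return
  $\tau\lambda_1,\dots,\tau\lambda_{r/2},\lambda_{r/2+1},\dots,\lambda_r$.
\end{enumerate}
\end{algorithm}}

\begin{proposition}\label{prop:rank}
Algorithm~\ref{alg:rank} has weight $\sO(\C(n))$. Let $\lambda_1,\dots,\lambda_r$
be its output and let $\delta$ be the rank of $\sum_k\lambda_kN_k$. There are
subspaces $U\subseteq\K^p$ and $W\subseteq\K^q$ such that
\[
  \operatorname{codim}U\le(h+1)\delta,\qquad \dim W\le(h+1)\delta,\qquad
  UN_k\subseteq W\ \text{ for all }k.
\]
\end{proposition}
\begin{proof}
Since $L_1$ has rank $\delta_1$, we have $L_1GL_1=L_1$, so $PL_1=0$ and
$L_1Q=0$. For an indeterminate $x$, it follows that
\[
  Y(xL_1+L_2)Z=\begin{bmatrix}xA+B_{11}&B_{12}\\ B_{21}&B_{22}\end{bmatrix},
\]
where $A=(L_1)_{I,J}$ and $B_{22}=(PL_2Q)_{I',J'}$ are invertible. Up to a
nonzero constant, the determinant is the characteristic polynomial of
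$-A^{-1}(B_{11}-B_{12}B_{22}^{-1}B_{21})$. It has degree $\delta_1\le n$, and
we find $\tau$ by evaluating it at $n+1$ points. Consequently,
\begin{equation}\label{eq:super}
  \delta\ge\delta_1+\delta_2 .
\end{equation}

We construct $U$ and $W$ by induction on $h$. For $h=0$, take the left kernel of
$N_1$ and $W=0$. For $h\ge1$, let $(U_1,W_1)$ and $(U_2,W_2)$ be given by the
two recursive calls, and set
\[
  U=U_1\cap U_2\cap\{u\mid uL_1=0\},\qquad W=W_1+W_2+\K^pL_1 .
\]
Both $\operatorname{codim}U$ and $\dim W$ are at most
$h\delta_1+h\delta_2+\delta_1\le(h+1)\delta$. Let $u\in U$. For $k\le r/2$, we
have $uN_k\in W_1$. For $k>r/2$, we use $uP=u$ to get
$uN_k=uPN_kQ+uN_kGL_1\in W_2+\K^pL_1$.

Consider a level of the recursion with $t$ calls. By \eqref{eq:super}, the ranks
$\delta$ attached to these calls sum to at most $n$. Each call handles $r/t$
matrices. The matrices $L_1G=(L_1)_{*,J}G_{J,*}$ and $GL_1=G_{*,I}(L_1)_{I,*}$
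factor through dimension $\delta_1$. All the matrices $PN_kQ$ are therefore
obtained with $O(1)$ products whose dimensions, in some order, are at most
$rn/t$, $\delta$ and $n$. The remaining products have a dimension at most
$\delta$ and the other two at most $n$. The eliminations have rank at most
$\delta$, and the inverses and the characteristic polynomial have size at most
$\delta$.

Apart from recursion, a call thus has weight $\sO(rn^2/t+\R(rn/t,\delta,n))$,
where the second term is absent if $\delta=0$. By Lemma~\ref{lem:ineq}(a) and
(c), each of the $h+1$ levels has weight $\sO(\C(n))$.
\end{proof}

\subsection{Reducing the number of variables}

Given a subspace $V_0\subseteq\K^n$, define $V_{-1}=0$ and
$V_{j+1}=V_j+\sum_kV_jM_k$ for $j\ge0$. The next lemma shows that in degree $s$
a few linear combinations can replace the $r$ variables.

\begin{lemma}\label{lem:forms}
Given a basis of $V_{s-1}$, one can compute, with weight $\sO(\C(n))$, linear
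combinations $L_1,\dots,L_t$ of $M_1,\dots,M_r$ such that $t=O((h+1)s^2)$ and
\[
  V_s=V_{s-1}+\sum_{i=1}^tV_{s-1}L_i .
\]
\end{lemma}
\begin{proof}
We construct the $L_i$ one after another. Suppose that $L_1,\dots,L_t$ are
known, with $t=0$ at first. For $j\ge0$, let
\[
  G_j=V_j\Big/\Bigl(V_{j-1}+\sum_{i\le t}V_{j-1}L_i\Bigr).
\]
Our goal is to reach $G_s=0$. Because $M_k$ commutes with each $L_i$, it induces
a map $G_j\to G_{j+1}$. These maps make $G=\bigoplus_jG_j$ a graded
$\K[X]$-module, generated by $G_0$, of dimension at most $n$.

While $G_s\ne0$, compute the matrices $N_k$ of the maps $V_{s-1}\to G_s$ induced
by the $M_k$. Apply Algorithm~\ref{alg:rank} to them, and set
$L_{t+1}=\sum_k\lambda_kM_k$. This has weight $\sO(\C(n))$ and lowers $\dim G_s$
by the rank $\delta$ of $\sum_k\lambda_kN_k$. We claim that
\begin{equation}\label{eq:claim}
  \dim G_s\le(h+1)\,s\,\delta .
\end{equation}
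The claim implies that each iteration multiplies $\dim G_s$ by at most
$1-1/((h+1)s)$. The process then stops after $O((h+1)s^2)$ iterations, which
proves the lemma.

To prove \eqref{eq:claim}, let $c=(h+1)\delta$. The maps $N_k$ factor through
$G_{s-1}$. Proposition~\ref{prop:rank} therefore gives $U\subseteq G_{s-1}$ of
codimension at most $c$ and $W\subseteq G_s$ of dimension at most $c$, with
$X_kU\subseteq W$ for all $k$.

Take a basis of $G_0$ as generators of $G$, fix any monomial order, and consider
the corresponding standard monomials. Those of degree $j$ form a basis of $G_j$.
For a nonzero $u\in G$, let $\lm(u)$ be the largest standard monomial in its
expansion. A subspace of dimension $d$ has exactly $d$ leading monomials.
Moreover, if $X_k\lm(u)$ is standard, then it equals $\lm(X_ku)$, because normal
forms do not increase monomials.

Let $\mu$ be a standard monomial of degree $s$. By \eqref{eq:div}, it involves
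at most $\log_2n<s$ variables, so one of them has exponent at least $2$. Hence
$\mu=X_k\nu$, where $\nu$ is standard of degree $s-1$ and $X_k\mid\nu$. There
are two cases.
\begin{itemize}
\item If $\nu$ is a leading monomial of $U$, then $\mu$ is a leading monomial of
  $W$. This accounts for at most $c$ monomials $\mu$.
\item Otherwise, there are at most $c$ choices for $\nu$, and then at most $s-1$
  choices for $k$, since $X_k\mid\nu$.
\end{itemize}
Thus $\dim G_s\le c+c(s-1)=cs$.
\end{proof}

\subsection{Generating a submodule in few steps}

We need more than a basis of the submodule generated by given vectors. We need a
short description of how this basis is built, which can be replayed cheaply on
many inputs.

\begin{definition}\label{def:schedule}
A \emph{step} consists of a matrix $Y$ with $a$ rows, of matrices
$P_1,\dots,P_b\in\A$, and of a list of row indices, where
\[
  b\le r\qquad\text{and}\qquad ab\le2n .
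\]
It acts on a matrix $B$ with $n$ columns by appending to $B$ the listed rows of
$YBP_1,\dots,YBP_b$. Let $F$ have $n$ columns and full row rank. A
\emph{schedule} for $F$ is a sequence of steps that transforms $F$ into a basis
of the submodule generated by its rows.
\end{definition}

Since $\A$ is commutative, induction on the number of steps shows that
\begin{equation}\label{eq:replay}
  \text{a schedule that transforms $F$ into $B$ transforms $FA$ into $BA$,
  for all $A\in\A$.}
\end{equation}
The constraint $ab\le2n$ is what makes replaying cheap. It forbids multiplying a
whole basis by all the $M_k$, but the next lemma achieves the same effect.

\begin{lemma}\label{lem:onedegree}
Given a basis $B$ of a subspace $V\subseteq\K^n$, one can compute, with weight
$\sO(\C(n))$, a sequence of $O(s)$ steps that extends $B$ to a basis of
$V+\sum_kVM_k$.
\end{lemma}
\begin{proof}
Let $W_k=V+VM_1+\cdots+VM_k$ and $\delta_k=\dim W_k/W_{k-1}$, so that
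$\sum_k\delta_k\le n$. The row rank profile of the matrix obtained by stacking
$B,BM_1,\dots,BM_r$ selects $\delta_k$ rows of $BM_k$ that form a basis of
$W_k/W_{k-1}$. Let $N_k$ be the matrix, with $\delta_k$ columns, of the
coordinates in this basis of the rows of $BM_k$ modulo $W_{k-1}$. It contains
the identity matrix as a submatrix. Computing all the $N_k$ has weight
$\sO(\C(n))$.

Fix a power of two $a<2n$. Let $\mathcal K=\{k\mid a/2<\delta_k\le a\}$ and
$b=|\mathcal K|$, so that $b\le r$ and $ab\le2n$. For a matrix $Y$ with $a$ rows
and $k\in\mathcal K$, let $T_k(Y)$ be formed by the first $\delta_k$ rows of
$YN_k$. We construct $Y$ such that all these square matrices are invertible.

Start with $Y=0$ and treat the indices $k\in\mathcal K$ in turn. Let $S_k$ be a
$0/1$ matrix, with at most one $1$ in each row, such that $T_k(S_k)$ is the
identity. Assume that $T_j(Y)$ is invertible for each index $j$ already treated.
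The polynomial
\[
  \det\bigl(T_k(Y)+xI\bigr)\prod_{j\text{ treated}}
  \det\bigl(I+x\,T_j(Y)^{-1}T_j(S_k)\bigr)
\]
is nonzero and has degree at most $n$. Choose $\tau$ which is not one of its
roots, and replace $Y$ by $Y+\tau S_k$. Then $T_k(Y)$ is invertible, and the
earlier matrices $T_j(Y)$ remain so.

Each $T_j(S_k)$ consists of rows of $N_j$ and zero rows, so keeping all the
$T_j(Y)$ up to date takes $O(ba^2)$ operations for each $k$. The factors above
are characteristic polynomials or their reversals, and have total weight
$O(ba^\omega)$. Evaluating them at $n+1$ points takes $O(n^2)$ operations. The
construction of $Y$ thus has weight
$O(b^2a^\omega+bn^2)\subseteq O(n^\omega+rn^2)\subseteq O(\C(n))$.

The step attached to $a$ uses $Y$ and $(M_k)_{k\in\mathcal K}$, and it appends
the first $\delta_k$ rows of each $YBM_k$. (We pad $Y$ with zero columns, so
that it ignores rows appended by earlier steps.) These $\delta_k$ rows form a
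basis of $W_k/W_{k-1}$. Once all values of $a$ are treated, we have a basis of
$W_r$.
\end{proof}

\inbox{\begin{algorithm}[\textsc{Schedule}]\label{alg:schedule}\

\emph{Input:} commuting $M_1,\dots,M_r\in\K^{n\times n}$, and $F$ of full row
rank, with row space $V_0\subseteq\K^n$.

\emph{Output:} a schedule for $F$, and the basis $B$ that it produces.
\begin{enumerate}
\item $B\leftarrow F$. Apply Lemma~\ref{lem:onedegree} $s-1$ times, recording
  and performing the steps, so that $B$ becomes a basis of $V_{s-1}$.
\item Compute $L_1,\dots,L_t$ as in Lemma~\ref{lem:forms}.
\item For $i=1,\dots,t$, and for $e=0,\dots,s-1$:

  compute $P=L_i^{2^e}$, by one squaring if $e>0$; append to $B$ the rows of
  $BP$ in the row rank profile of
  $\left[\begin{smallmatrix}B\\BP\end{smallmatrix}\right]$; record this as a
  step with $b=1$ and $Y$ the identity.
\item Return the recorded steps and $B$.
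\end{enumerate}
\end{algorithm}}

\begin{proposition}\label{prop:schedule}
Algorithm~\ref{alg:schedule} is correct and has weight $\sO(\C(n))$. The
schedule that it returns has $O((h+1)s^3)$ steps.
\end{proposition}
\begin{proof}
For fixed $i$, the inner loop replaces the row space $V$ of $B$ by
$\sum_{e<2^s}VL_i^e$. This is $V\,\K[L_i]$, since $2^s>n$. The final row space
is therefore $V^*=V_{s-1}\,\K[L_1,\dots,L_t]$. It contains $V_0$ and lies in the
submodule generated by $V_0$. By Lemma~\ref{lem:forms}, it also contains $V_s$.
Hence, for all $k$,
\[
  V^*M_k=(V_{s-1}M_k)\,\K[L_1,\dots,L_t]\subseteq V_s\,\K[L_1,\dots,L_t]
  \subseteq V^* .
\]
So $V^*$ is the submodule generated by $V_0$. There are $O(s^2+ts)$ steps, and
finding and performing each of them has weight $\sO(\C(n))$.
\end{proof}

\subsection{Simultaneous squaring in a cyclic module}
\label{sec:powers}

\begin{lemma}\label{lem:powers}
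Given a vector $f$ that generates $\K^n$ as a module, one can compute all the
matrices $M_k^{2^e}$, for $1\le k\le r$ and $0\le e\le\lceil\log_2D\rceil$, with
weight $\sO(\C(n))$.
\end{lemma}
\begin{proof}
Algorithm~\ref{alg:schedule} gives a schedule that transforms $f$ into an
invertible matrix $B$. It suffices to show how to square any
$A_1,\dots,A_r\in\A$ with weight $\sO(\C(n))$.

Compute the vectors $fA_k^2=(fA_k)A_k$ in $O(rn^2)$ operations, and run the
schedule on these $r$ vectors simultaneously. Before a step $(Y,P_1,\dots,P_b)$
we hold matrices $B^{(1)},\dots,B^{(r)}$, each with at most $n$ rows. The
product $Y[B^{(1)}\ \cdots\ B^{(r)}]$ has weight at most $2\,\C(n)$. Stack the
matrices $YB^{(k)}$ into a matrix with $ra\le2(r/b)n$ rows, and multiply it by
$[P_1\ \cdots\ P_b]$. By Lemma~\ref{lem:ineq}(b), this product has weight at
most
\[
  \R\bigl(2(r/b)n,\,n,\,bn\bigr)\le\R(2rn,n,n)\le2\,\C(n).
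\]
By \eqref{eq:replay}, the schedule ends with the matrices $BA_k^2$. It remains
to multiply them on the left by $B^{-1}$, with weight $O(\C(n))$.
\end{proof}

\subsection{Algorithm for Krylov evaluation}

We return to commuting matrices of size $D$, and reduce to the cyclic case.

\begin{lemma}\label{lem:triangular}
With weight $\sO(\C(D))$, one can compute an invertible matrix $T$ such that the
matrices $TM_kT^{-1}$ are block upper triangular with the same block sizes, and
such that each diagonal position defines a cyclic module, together with a
generator of each of these modules.
\end{lemma}
\begin{proof}
We describe a recursive procedure. Its input is a module of dimension $n\le D$,
given by its matrices, with a list of at most $D$ generators. The first call
uses $\K^D$ and the rows of the identity matrix. If $n=0$, or if there is only
one generator, there is nothing to do.

Otherwise, split the list into two halves $F_1$ and $F_2$. Extract independent
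rows from $F_1$, and use Algorithm~\ref{alg:schedule} to find a basis of the
submodule $\mathcal N$ that they generate. Complete it to a basis $T_0$ of
$\K^n$, in which the basis of $\mathcal N$ comes last. The matrices
$T_0M_kT_0^{-1}$ are block upper triangular. Their first diagonal blocks
describe $\K^n/\mathcal N$, which is generated by the classes of $F_2$. Their
second diagonal blocks describe $\mathcal N$, which is generated by $F_1$.
Recursive calls on these two modules give $T_1$ and $T_2$, and we return
$\operatorname{diag}(T_1,T_2)\,T_0$.

Apart from recursion, a call has weight $\sO(\C(n)+\R(D,n,n))$. This is
$\sO((n/D)\,\C(D))$ by Lemma~\ref{lem:ineq}(a). At each of the $O(\log D)$
levels, the dimensions $n$ sum to at most $D$.
\end{proof}

The off-diagonal blocks are handled by solving a more general recurrence. Given
vectors $z_{j,e}$ for $0\le e<d_j$, we look for the vectors $y_{j,e}$ defined by
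\begin{equation}\label{eq:rec}
  y_{j,-1}=0,\qquad y_{j,e}=y_{j,e-1}M_{k_j}+z_{j,e}\quad(0\le e<d_j).
\end{equation}
In the next algorithm, terms with a negative index $e$ are zero.

\inbox{\begin{algorithm}[\textsc{Recurrence}]\label{alg:rec}\

\emph{Input:} matrices $M_k$ in a common block upper triangular form; the
$2^i$th powers of their diagonal blocks for $0\le i\le\lceil\log_2D\rceil$;
indices $k_j$, lengths $d_j\le2D$ and vectors $z_{j,e}$.

\emph{Output:} the solution $(y_{j,e})$ of \eqref{eq:rec}.
\begin{enumerate}
\item If there is only one block, then for $i=0,\dots,\lceil\log_2D\rceil$, and
  simultaneously for all $(j,e)$, set
  $z_{j,e}\leftarrow z_{j,e}+z_{j,e-2^i}M_{k_j}^{2^i}$. Return $(z_{j,e})$.
\item Split the list of blocks into two halves, and write accordingly
  \[
    M_k=\begin{bmatrix}M_k'&N_k\\0&M_k''\end{bmatrix},\qquad
    z_{j,e}=(z'_{j,e},z''_{j,e}).
  \]
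\item Solve recursively for $(M_k')$ and $(z'_{j,e})$, obtaining $(y'_{j,e})$.
\item Solve recursively for $(M_k'')$ and $(z''_{j,e}+y'_{j,e-1}N_{k_j})$,
  obtaining $(y''_{j,e})$.
\item Return the vectors $(y'_{j,e},y''_{j,e})$.
\end{enumerate}
\end{algorithm}}

\begin{lemma}\label{lem:rec}
Algorithm~\ref{alg:rec} is correct. On matrices of size $D$, it has weight
$\sO((1+\sigma/D)\,\C(D))$, where $\sigma=\sum_jd_j$.
\end{lemma}
\begin{proof}
Step 1 is the usual recursive doubling. After iteration $i$, the vector at index
$(j,e)$ is $\sum_{0\le u<2^{i+1}}z_{j,e-u}M_{k_j}^u$, in terms of the input
vectors. At the end $2^{i+1}\ge2D$, so this is $y_{j,e}$. Steps 3 and 4 are the
two block components of \eqref{eq:rec}.

Consider a call on matrices of size $n$. Apart from additions, it performs
$O(\log D)$ operations of the following kind: multiply at most $\sigma$ vectors,
each by one of $r$ given matrices of size at most $n\times n$. We simply
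multiply all the vectors by all the matrices. By Lemma~\ref{lem:ineq}(a), the
weight is at most
\[
  \R(\sigma,n,rn)\le(1+\sigma/D)\,\R(D,n,rn)\le(1+\sigma/D)\,(n/D)\,\C(D).
\]
At each of the $O(\log D)$ levels, the sizes $n$ sum to at most $D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:krylov}]
Compute $T$ as in Lemma~\ref{lem:triangular}, and then the matrices
$TM_kT^{-1}$. Apply Lemma~\ref{lem:powers} at each diagonal position. The block
sizes sum to $D$, so by Lemma~\ref{lem:ineq}(a) the total weight so far is
$\sO(\C(D))$. Run Algorithm~\ref{alg:rec} on the triangular matrices, with
$z_{j,0}=v_jT^{-1}$ and $z_{j,e}=0$ for $e>0$. Then $y_{j,e}T=v_jM_{k_j}^e$.
The two changes of coordinates have weight
$O(\R(\sigma,D,D))\subseteq O((1+\sigma/D)\,\C(D))$, and Lemma~\ref{lem:rec}
concludes.
\end{proof}

\section{Reducing matrix multiplication to syzygies}
\label{sec:lower}

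To prove Theorem~\ref{thm:lower}, we build modules in which many monomials have
freely chosen images.

\begin{proposition}\label{prop:reduction}
Let $g\ge0$ and $p,m_0,n\ge1$ be integers such that $N=m_0p^g-2n>0$. Assume that
\[
  m\ge m_0,\qquad r\ge gp,\qquad D\ge2n+m_0\bigl((p+1)^g-p^g\bigr),
\]
and let $\prec$ be a monomial order on $\K[X]^m$. For $A\in\K^{N\times n}$ and
$B\in\K^{n\times n}$, there is an instance of Problem~\ref{pbm} with parameters
$(m,r,D)$ and order $\prec$ with the following properties. Each of its entries
is $0$, $1$, or an entry of $A$ or $B$, and the entries of $AB$ are coefficients
of its output. The positions of all these entries do not depend on $A$ or $B$.
\end{proposition}
\begin{proof}
Choose $g$ disjoint groups of $p$ variables. Call $X^ec_i$ \emph{admissible} if
$i\le m_0$ and $X^e$ is a product of variables from distinct groups. An
admissible monomial is \emph{full} if it uses all $g$ groups, and \emph{partial}
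otherwise. There are $N+2n$ full monomials and $m_0((p+1)^g-p^g)$ partial ones.

The admissible monomials are closed under division, so they form a basis of the
quotient $\mathcal H$ of $\K[X]^m$ by all other monomials. In $\mathcal H$, the
variables annihilate the span of the full monomials. Let $\phi$ be the
surjective linear map from this span to $\K^{2n}$ whose matrix, on the full
monomials in increasing order, is
\[
  \begin{bmatrix}I_n&B\\0&I_n\\A&0\end{bmatrix}.
\]
Then $\ker\phi$ is a submodule of $\mathcal H$. The module $\mathcal H/\ker\phi$
has a basis formed by the partial monomials and the canonical basis of
$\K^{2n}$. In this basis, each row of a multiplication matrix is zero, a
coordinate vector, or a row of the matrix above padded with zeros. The same
holds for the matrix $F$ of the classes of $c_1,\dots,c_m$. We pad all these
matrices with zeros to reach dimension $D$.

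The image of a partial monomial is independent of the images of all other
monomials, so partial monomials are standard. The remaining standard monomials
are the $2n$ smallest full ones. The other $N$ full monomials are nonstandard,
and minimal since their proper divisors are partial. Their normal forms, on the
$2n$ smallest full monomials, are the rows of
\[
  \begin{bmatrix}A&0\end{bmatrix}
  \begin{bmatrix}I_n&B\\0&I_n\end{bmatrix}^{-1}
  =\begin{bmatrix}A&-AB\end{bmatrix}.
\]
The corresponding elements $\mu-\nf(\mu)$ of the reduced Gr\"obner basis thus
have the entries of $AB$ among their coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor\gamma D\rfloor$, for a small constant $\gamma>0$ depending on
$\rho$. If $\eta\ge1+\rho$, apply Proposition~\ref{prop:reduction} with $g=0$,
$p=1$ and $m_0=m$. This gives $N=m-2n=\Omega(D^\kappa)$.

Otherwise, let $g=\lfloor1/\rho\rfloor+1$ and $\xi=1-(g-1)\rho$. We have
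$0\le\xi\le\min(\rho,1)$, and $\xi=0$ if $1/\rho$ is an integer. Under either
hypothesis, $\xi\le\eta$. Take $p=\lceil n^\rho\rceil$ and
$m_0=\lceil n^\xi\rceil\le m$. Then $gp=O(n^\rho)$ and
\[
  m_0\bigl((p+1)^g-p^g\bigr)=O(n^{\xi+(g-1)\rho})=O(n),
\]
with constants depending only on $\rho$. The conditions on $r$ and $D$ therefore
hold if $\gamma$ is small enough. Finally,
$N\ge n^{\xi+g\rho}-2n=n^{1+\rho}-2n=\Omega(D^\kappa)$.

Now let $\K$ be infinite. A computation tree of cost $w$ for Problem~\ref{pbm}
gives one of the same cost for the product $AB$. Its generic path is a
straight-line program with divisions for this product. By Strassen's elimination
of divisions, the tensor $\langle N,n,n\rangle$ then has rank $O(w)$; see
\cite[Chaps.\,4, 7 and 14]{BCS}. Rank is at least asymptotic rank, so
$w=\Omega(\R(N,n,n))=\Omega(D^{\omega(\kappa)})$. Since $m+rD=\Theta(D^\kappa)$,
Theorem~\ref{thm:main} gives the matching upper bound on the exponent.
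\end{proof}

\end{document}
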